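# Stable Seriation with Duplications and Applications to Hi-C Assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seriation with duplications seeks a sequence in which each element may occur several times, given only similarities summed over all copies. It models the assembly of cancer genomes from Hi-C data. We give worst-case recovery guarantees for this problem. When similarity decays as a power law with an exponential cutoff, a deterministic polynomial-time algorithm reconstructs every sequence with bounded copy numbers, whatever its repeats, up to reversal and a mean error bounded by a power of the noise level. The noise may be adversarial, and the parameters of the law need not be known. For a known law with exponent below one, a linear number of reads gives any fixed accuracy, which is optimal. For pure power laws with non-integer exponent, we show that the only obstruction is a repeat whose copies are dilated relative to each other, and that this obstruction does occur.

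## 1. Introduction

Seriation reconstructs a linear order from similarities that decrease with distance. When every element occurs once, a spectral method solves the noiseless problem [Atkins et al., 1998], and efficient methods with optimal guarantees exist in several noise models [Bagaria et al., 2018; Issartel et al., 2024].

In a cancer genome, one bin of the reference may occur at several places, and a Hi-C experiment cannot tell its copies apart. Recanati et al. [2018] formalized this as *seriation with duplications*. There are $n$ bins with known copy numbers $c_i\ge1$, and $N=\sum_i c_i$ fragments along a chain. A genome is an assignment matrix in
$$\mathcal Z_c=\{Z\in\{0,1\}^{n\times N} : Z\mathbf 1=c,\ Z^T\mathbf 1=\mathbf 1\}.$$
If $S$ holds the similarities between fragments and $A$ those observed between bins, the problem reads
$$\text{find } Z\in\mathcal Z_c \quad\text{such that}\quad ZSZ^T=A. \tag{SD}$$
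In their formulation $S$ ranges over strong Robinson matrices, and they point out that its decay law is known in Hi-C. They propose an alternating projection heuristic. Their experiments suggest that very different assignments may fit the data equally well once duplications are frequent. This leaves two questions: do noisy data determine the genome, and can it be found efficiently?

For band matrices both answers are negative. Long repeats create ambiguous sequences [Ukkonen, 1992], and realizing given window co-occurrence counts is NP-hard [Khalife et al., 2024]. Hi-C contacts decay like a power of the distance, with an exponent measured near $1.08$ [Lieberman-Aiden et al., 2009], so they reach across any repeat. However, $A_{ij}$ mixes $c_ic_j$ unknown distances, and a noisy value of this sum determines none of them.

The closest results we know concern three-dimensional reconstruction of diploid genomes. Belyaeva et al. [2021] show that summed squared distances do not identify the structure. Cifuentes et al. [2023] show that inverse-square contacts leave finitely many solutions for generic configurations with two copies per bin. Practical methods for rearranged genomes rely on breakpoint graphs [Aganezov and Raphael, 2020] or start from a candidate sequence [Chowdhury et al., 2025]. We know of no recovery guarantee for (SD).

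We answer both questions for a single chain with bounded copy numbers. Section 2 states the results. Section 3 proves stability. Its main step shows that, although one entry determines no distance, a large enough constant-size submatrix pins down the distances behind one of its entries. Section 4 turns this into an algorithm, and Section 5 shows the limits of what can be recovered. The algebraic core of the proof and the case of an unknown law are in the Supplementary Material.

## 2. Stable Seriation with Duplications

### 2.1. Problem setting

Fix a bound $\bar c$ on the copy numbers, so that $N/\bar c\le n\le N$. Fix also a contact law
$$F(t)=t^{-\gamma}e^{-\beta t},\qquad \gamma>0,\quad \beta\ge0,\qquad\text{with } \beta>0 \text{ or } \gamma\notin\mathbb Z .$$
We take $S_{kl}=F(|k-l|/N)$ for $k\ne l$ and $S_{kk}=0$, and write $A(Z)=ZSZ^T$. The constants $C\ge1$ and $\kappa\in(0,1]$ depend only on $\bar c,\gamma,\beta$, and may change from line to line.

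Place fragment $k$ at $(2k-N-1)/(2N)$. These points form a grid $\Gamma\subset[-\frac12,\frac12]$, symmetric about $0$. A *tuple* is a vector of at most $\bar c$ points of $[-\frac12,\frac12]$. An assignment $Z$ is described by the tuples $x^1,\dots,x^n$ listing the positions of each bin. For two tuples, let $D(x,y)$ be the multiset of distances $|x_a-y_b|$, and put
$$K(x,y)=\sum_{t\in D(x,y)}F(t),\qquad F(0)=\infty .$$
Then $A(Z)_{ij}=K(x^i,x^j)$ for $i\neq j$.

Two tuples are *$\eta$-separated* if all their distances are at least $\eta$. We use two elementary facts throughout.

* **(F1)** For $\eta\ge1/N$, each bin is $\eta$-separated from all but $C\eta n$ bins.
* **(F2)** If $x,y$ are $t$-separated and each point moves by at most $e\le t/4$, then $K(x,y)$ changes by at most $Ce\,t^{-\gamma-1}$.

Let $W$ be the least $\ell_1$ cost of a matching between two multisets of equal size. We measure errors by
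$$d(Z,Z')=\min_{\pm}\ \frac1N\sum_{i}W(x^i,\pm x'^i)\ \le 1 .$$
Up to reversal and a factor $\bar c$, $Nd$ is the meanDist score of Recanati et al. [2018].

We use two measures of noise, both ignoring diagonal entries.

* The metric $d_0(A,B)$ is the least $\delta$ such that at most $\delta n^2$ entries of $A-B$ exceed $\delta$ in absolute value. It allows outliers of any size.
* The cut norm is $\|H\|_\square=\max_{u,v\in[-1,1]^n}u^THv$. It allows sparse sampling.

A pure power law is covariant under dilations, so it requires one more definition. A *dot* of a tuple $x$ is a point $(x_a,x_b)$ with $a\neq b$. The dots of all bins form the usual self-alignment plot of the genome.

**Definition 2.1.** Three dots $(u_l,v_l)$, $l=1,2,3$, are *$\eta$-stretched* if
$$\big|(u_2-u_1)(v_3-v_1)-(u_3-u_1)(v_2-v_1)\big|<\eta\,\big||u_2-u_1|-|v_2-v_1|\big| .$$
Let $\nu(\eta)N^3$ be the number of such ordered triples among the dots of $Z$. The *stretch index* is
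$$s(Z)=1+\sup_{1/N\le\eta\le1}\nu(\eta)/\sqrt\eta\quad\text{if }\beta=0,\qquad s(Z)=1\quad\text{if }\beta>0.$$

The index is large only when many dots lie near lines of slope other than $\pm1$. Copying and inverting DNA produce slopes $\pm1$. In §7.2 we check two cases:

* $s(Z)\le C\,n_{\rm seg}$ if $Z$ is any concatenation of $n_{\rm seg}$ intervals of the reference, possibly inverted;
* $\mathbb E\,s(Z)\le C$ if $Z$ is uniform in $\mathcal Z_c$, as in the experiments of Recanati et al.

### 2.2. Main result

**Theorem 2.2.** *There are $C,\kappa>0$ such that the following holds for every $N$, every $c$ with entries at most $\bar c$, every $Z\in\mathcal Z_c$ and every $\delta\in[1/N,1]$.*

1. *Every $Z'\in\mathcal Z_c$ with $d_0(A(Z),A(Z'))\le\delta$ satisfies $d(Z,Z')\le C\,s(Z)\,\delta^\kappa$.*
2. *Given $c$, $\delta$ and a matrix $\hat A$ with $d_0(\hat A,A(Z))\le\delta$, a deterministic algorithm computes in time $N^{C}$ an assignment $\hat Z\in\mathcal Z_c$ with $d(Z,\hat Z)\le C\,s(Z)\,\delta^\kappa$.*
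3. *The same is achieved given a matrix $\hat A$ with $\|\hat A-A(Z)\|_\square\le\delta n^2$.*

Time counts arithmetic operations and evaluations of elementary functions. For $\beta>0$ the theorem makes no assumption on $Z$ beyond the copy numbers. In that case, §7.3 shows that the exponent, cutoff and amplitude of the law need not be known.

Part 2 also tolerates bins of larger copy number that together hold $\delta N$ fragments. It suffices to split them into single-copy bins and treat their entries as outliers.

### 2.3. Application to Hi-C reads

A read picks a pair of fragments $(k,l)$ with probability $S_{kl}/(\Lambda N^2)$, where $\Lambda=N^{-2}\sum_{k,l}S_{kl}$, and reports their bins.

**Corollary 2.3.** *Draw $M$ independent reads and let an adversary replace at most $\epsilon M$ of them, with $\epsilon$ known. With probability at least $1-e^{-n}$, a polynomial-time algorithm returns $\hat Z$ with*
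$$d(Z,\hat Z)\le C\,s(Z)\Big(\Lambda\sqrt{N/M}+\Lambda\epsilon+1/N\Big)^{\kappa}.$$

**Proof.** Let $\hat A$ be the matrix of counts multiplied by $\Lambda N^2/M$. Consider first the uncorrupted reads. For fixed sign vectors $u,v$, Hoeffding's inequality shows that $u^T(\hat A-A(Z))v$ exceeds $3\Lambda N^2\sqrt{n/M}$ with probability at most $e^{-9n/2}$. There are $4^n$ pairs $(u,v)$. The adversary adds at most $2\epsilon\Lambda N^2$ to the cut norm. Now apply Theorem 2.2(3). ∎

We have $\Lambda=O(1)$ for $\gamma<1$, $\Lambda=O(\log N)$ for $\gamma=1$, and $\Lambda=O(N^{\gamma-1})$ for $\gamma>1$. For $\epsilon=0$ and bounded $s(Z)$, a fixed accuracy therefore costs $O(N)$, $O(N\log^2N)$ and $O(N^{2\gamma-1})$ reads respectively. Order $N$ reads are needed even without duplications, since $n/4$ reads leave half of the bins unseen.

## 3. Stability

We use three standard results. "Definable" means first-order definable with parameters in the stated structure.

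* **(T1)** The real field with restricted analytic functions and $\exp$ is o-minimal and has analytic cell decomposition [van den Dries and Miller, 1994]. In particular, the members of a definable family split into a bounded number of analytic cells, which belong to finitely many definable families. Each cell is analytically diffeomorphic to some $\mathbb R^e$.
* **(T2)** The real field with restricted analytic functions and real powers is polynomially bounded [Miller, 1994]. A positive definable function $\omega$ on $(0,1)$ thus satisfies $\omega(\eta)>\eta^L$ for some $L$ and all small $\eta$.
* **(T3)** If $g,h$ are continuous subanalytic functions on a compact subanalytic set and $g=0$ implies $h=0$, then $|h|\le C|g|^\kappa$. This is the Łojasiewicz inequality [Bierstone and Milman, 1988, Thm. 6.4].

### 3.1. From contacts to distances

The starting point is a rigidity statement for tuples moving along curves, proved in §7.1.

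**Lemma 3.1.** *Let $x(p),x'(p)$ be vectors of equal length depending analytically on a real parameter $p$ near $0$, and likewise $y(q),y'(q)$. Suppose that $K(x,y)=K(x',y')<\infty$ for all $(p,q)$ near the origin, and that no coordinate of $x$ or $y$ is constant. If $\beta=0$, suppose also that every affine relation between two coordinates of $x$, or between two coordinates of $y$, has slope $\pm1$. Then $D(x,y)=D(x',y')$ at the origin.*

We transfer this to finite configurations. Call a family of tuples *$\eta$-admissible* if its members are pairwise $\eta$-separated and, when $\beta=0$, no three dots taken from three different members are $\eta$-stretched.

**Proposition 3.2.** *There are integers $m,L\ge1$ and a number $\eta_0>0$ with the following property for $0<\eta\le\eta_0$. Let $(x^i)_{i\le m}$ and $(y^j)_{j\le m}$ be $\eta$-admissible families, with each $x^i$ $\eta$-separated from each $y^j$. Let $x'^i,y'^j$ be arbitrary tuples of the same respective lengths. If*
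$$|K(x^i,y^j)-K(x'^i,y'^j)|\le\eta^L\quad\text{for all } i,j,$$
*then $W\big(D(x^i,y^j),D(x'^i,y'^j)\big)<\eta$ for some pair $(i,j)$.*

**Proof.** For $z=(x,x')$ and $w=(y,y')$, put $E(z,w)=K(x,y)-K(x',y')$.

*Exact data.* Suppose that $E(z^i,w^j)=0$ for all $i,j$. We show that, for $m$ large independently of $\eta$, some pair has equal distance multisets.

Color $(i,j)$ by the lengths of the tuples and the signs of all the differences $x^i_a-y^j_b$ and $x'^i_a-y'^j_b$. None of these differences vanishes. By the bipartite Ramsey theorem, there are sets $\mathcal S$ of points $z^i$ and $\mathcal T$ of points $w^j$, as large as we wish, on whose product the color is constant. They lie in open boxes $X_0$ and $Y_0$ on whose product the signs are still constant. Hence $E$ is analytic on $X_0\times Y_0$.

We now shrink $X_0$. Suppose that $X_l$ is an analytic cell and that $E(\cdot,w)$ is not identically zero on it for some $w\in\mathcal T$. The zero set of $E(\cdot,w)$ in $X_l$ has smaller dimension and contains $\mathcal S\cap X_l$. Split it into analytic cells, and let $X_{l+1}$ be a cell containing the most points of $\mathcal S$.

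This process stops after at most $2\bar c$ steps. By induction and (T1), the sets involved belong to finitely many fixed definable families, so each step keeps a constant fraction of the points. We obtain a cell $X$ containing at least three points of $\mathcal S$, with $E=0$ on $X\times\mathcal T$. The same descent, applied to the functions $E(z,\cdot)$ with $z\in X$, gives a cell $Y$ containing three points of $\mathcal T$, with $E=0$ on $X\times Y$. (Similar extractions of cells are familiar in o-minimal combinatorics [Basu, 2010].)

By polynomial interpolation, there is an analytic curve $\mathbb R\to X$ through the three points, passing through one of them at $p=0$. Choose such a curve in $Y$ too. The unprimed coordinates are non-constant on these curves, by separation. If two of them satisfy an affine relation near $0$, they satisfy it on the whole curve, so three dots are collinear. When $\beta=0$, admissibility then forces slope $\pm1$. Lemma 3.1 applies and gives the required pair.

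*Approximate data.* Fix the lengths of the tuples. Consider the configurations that satisfy the admissibility and separation hypotheses, have $W\ge\eta$ for all $(i,j)$, and have $\max_{ij}|E(z^i,w^j)|\le1$. They form a compact set, because the last bound keeps the primed distances away from zero. Let $\omega(\eta)$ be the minimum of $\max_{ij}|E(z^i,w^j)|$ on this set, or $1$ if the set is empty. The exact case gives $\omega(\eta)>0$. The function $\omega$ is definable in the structure of (T2), so $\omega(\eta)>\eta^L$ for small $\eta$. There are finitely many choices of lengths, which ends the proof. ∎

Admissible families are plentiful.

**Lemma 3.3.** *Let $\eta\in[1/N,1]$ and $\zeta=s(Z)\sqrt\eta$. All but $C\zeta n^m$ sequences of $m$ bins are $\eta$-admissible. Moreover, there is a constant $C_1$ such that every set of at least $C_1\zeta^{1/3}n$ bins contains an $\eta$-admissible family of size $m$.*

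**Proof.** Draw $m$ bins independently and uniformly from a set $U$. By (F1) and Definition 2.1, they fail to be admissible with probability at most $C\eta n/|U|+C\zeta n^3/|U|^3$. Both claims follow, since $\eta\le\min(\zeta,\zeta^{1/3})$. ∎

### 3.2. From distances to positions

For $\theta\in\Theta=\{1,\dots,4\bar c\}$, put
$$P_\theta(x)=\sum_a\cosh\theta x_a,\qquad Q_\theta(x)=\sum_a\sinh\theta x_a .$$
Then
$$P_\theta(x)P_\theta(y)-Q_\theta(x)Q_\theta(y)=\sum_{t\in D(x,y)}\cosh\theta t. \tag{1}$$
Write $\mathbb E_j$ for the average over bins. The tuples of an assignment partition $\Gamma$, so
$$\mathbb E_jQ_\theta(x^j)=0,\qquad \mathbb E_jP_\theta(x^j)=\bar P_\theta\ge1, \tag{2}$$
where $\bar P_\theta$ does not depend on the assignment.

A nonzero real exponential sum with at most $2\bar c$ terms has fewer than $2\bar c$ real zeros. Hence (T3) gives, for tuples of equal length and any $\Theta'\subset\Theta$ with $|\Theta'|\ge2\bar c$,
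$$W(x,x')\le C\Big(\sum_{\theta\in\Theta'}|P_\theta(x)-P_\theta(x')|+|Q_\theta(x)-Q_\theta(x')|\Big)^\kappa. \tag{3}$$

The next lemma uses cross terms to remove the ambiguities of an autocorrelation, as in vectorial phase retrieval [Raz et al., 2013].

**Lemma 3.4.** *If $\mathbb E_{i,j}\,W\big(D(x^i,x^j),D(x'^i,x'^j)\big)\le\epsilon\le1$, then $d(Z,Z')\le C\epsilon^\kappa$.*

**Proof.** Fix $\theta$, write $P_i=P_\theta(x^i)$, and define $P'_i,Q_i,Q'_i$ likewise. By (1),
$$\mathbb E_{i,j}\big|P_iP_j-Q_iQ_j-P'_iP'_j+Q'_iQ'_j\big|\le C\epsilon .$$
Moving the average over $j$ inside the absolute value and using (2) gives $\mathbb E_i|P_i-P_i'|\le C\epsilon$. All the terms are bounded, so $\mathbb E_{i,j}(Q_iQ_j-Q'_iQ'_j)^2\le C\epsilon$.

With $u=Q-Q'$ and $v=Q+Q'$, this last average equals
$$\tfrac12\big(\mathbb E u^2\,\mathbb E v^2+(\mathbb E uv)^2\big).$$
Thus $\mathbb E_i|Q_i\mp Q_i'|\le C\epsilon^{1/4}$ for one choice of sign. The same sign works for at least $2\bar c$ values of $\theta$. Reversing $Z'$ negates $Q'$ and preserves $P'$. We conclude by (3) and Jensen's inequality. ∎

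**Proof of Theorem 2.2(1).** Let $\eta=\delta^{1/L}$ and $\zeta=s(Z)\sqrt\eta$. We may assume $\eta\le\eta_0$, since $d\le1$. Call $(i,j)$ *bad* if three conditions hold:

* $x^i$ and $x^j$ are $\eta$-separated;
* $|A(Z)_{ij}-A(Z')_{ij}|\le\delta$;
* $W\big(D(x^i,x^j),D(x'^i,x'^j)\big)\ge\eta$.

Let $\epsilon n^2$ be the number of bad pairs. By two applications of Jensen's inequality, as in Kővári et al. [1954], at least $\epsilon^{m^2}n^{2m}$ choices of $(i_1,\dots,i_m;j_1,\dots,j_m)$ have all $m^2$ pairs bad. By Proposition 3.2, in each such choice one of the two families is not admissible. Lemma 3.3 gives $\epsilon^{m^2}\le C\zeta$.

Together with (F1), this shows that
$$\mathbb E_{i,j}\,W\big(D(x^i,x^j),D(x'^i,x'^j)\big)\le C(\eta+\delta+\epsilon)\le C\,s(Z)\,\delta^\kappa. \tag{4}$$
Lemma 3.4 concludes the proof. ∎

## 4. Algorithms

### 4.1. Locating bins from anchors

Algorithm 1 guesses the positions of a constant number of anchor bins, then locates every other bin separately. The guessing step is in the spirit of Arora et al. [1999], and Cifuentes et al. [2023] also locate ambiguous loci from a few known ones. Here no bin needs to be unambiguous. Among the positions consistent with the anchors, we select the most symmetric one. This rule handles nearly palindromic genomes, in which anchors may not distinguish left from right.

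> **Algorithm 1.** Anchored seriation with duplications.
>
> **Input:** a matrix $\hat A$, a count vector $c$, a tolerance $\delta$.
>
> For each choice of $r=8\bar cm$ bins $j_1,\dots,j_r$ and of tuples $y^l\in\Gamma^{c_{j_l}}$:
>
> 1. For each bin $i$, consider the tuples $x\in\Gamma^{c_i}$ with $|K(x,y^l)-\hat A_{ij_l}|\le\delta$ for all $l$. Let $\tilde x^i$ minimize $\sum_{\theta\in\Theta}Q_\theta(x)^2$ among them. If there is none, choose $\tilde x^i$ arbitrarily.
> 2. Sort the $N$ entries of $\tilde x^1,\dots,\tilde x^n$, and move the $k$-th smallest to the $k$-th point of $\Gamma$. Record the resulting assignment as a candidate.
>
> **Output:** a candidate $\hat Z$ minimizing $d_0(A(\hat Z),\hat A)$.

**Proof of Theorem 2.2(2).** The running time is $N^{O(\bar c^2m)}$. Write $A=A(Z)$ and set
$$\eta=(2\delta)^{1/L},\qquad \zeta=s(Z)\sqrt\eta,\qquad \rho=\zeta^{1/(3\bar c+3)} .$$
We may assume that $\rho$ is below any fixed constant, since otherwise the claim is trivial.

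*Choice of anchors.* An entry is *wrong* if $|\hat A_{ij}-A_{ij}|>\delta$. Discard the bins whose column has more than $\sqrt\delta\,n$ wrong entries. There are at most $\sqrt\delta\,n$ of them.

Group the other bins by copy number and by the cube of side $\rho$ containing their tuple. This gives at most $C\rho^{-\bar c}$ classes. Let $J$ be the union of the classes with at least $C_1\zeta^{1/3}n$ bins. It contains all but $C\rho n$ bins.

Consider the feature vectors $\big(P_\theta(x^j),Q_\theta(x^j)\big)_{\theta\in\Theta}\in\mathbb R^{8\bar c}$ for $j\in J$. Choose among them a basis of their span with maximal volume, that is, a barycentric spanner [Awerbuch and Kleinberg, 2008]. By Cramer's rule, every one of these vectors is a combination of the basis with coefficients in $[-1,1]$.

For each of the at most $8\bar c$ basis bins, Lemma 3.3 provides an admissible group of $m$ bins in its class. We analyze the iteration that takes these bins as anchors, with their true positions, repeating one if needed.

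*Most bins are well located.* Call $i$ *regular* if it is $\eta$-separated from all anchors and has no wrong entry in their columns. All but $C\rho n$ bins are regular. For regular $i$, the true tuple $x^i$ is feasible in step 1. Hence, for every anchor $j$,
$$|K(\tilde x^i,x^j)-K(x^i,x^j)|\le2\delta=\eta^L .$$

Fix a group of anchors. Consider the regular bins $i$ such that $W\big(D(x^i,x^j),D(\tilde x^i,x^j)\big)\ge\eta$ for every $j$ in the group. By Proposition 3.2 with $y'=y$, they contain no admissible family of size $m$. By Lemma 3.3, there are fewer than $C_1\zeta^{1/3}n$ of them.

Consequently, all but $C\rho n$ bins $i$ are regular, lie in $J$, and have $W<\eta$ for some anchor in every group. Fix such a bin, and put
$$\Delta P_\theta=P_\theta(\tilde x^i)-P_\theta(x^i),\qquad \Delta Q_\theta=Q_\theta(\tilde x^i)-Q_\theta(x^i),$$
$$\psi_\theta(y)=\Delta P_\theta\,P_\theta(y)-\Delta Q_\theta\,Q_\theta(y).$$
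By (1), $|\psi_\theta|\le C\eta$ at some anchor of each group. Since $\psi_\theta$ is Lipschitz, $|\psi_\theta|\le C\rho$ at the basis bins. Since it is linear in the feature vector, $|\psi_\theta(x^j)|\le C\rho$ for all $j\in J$.

Averaging over all bins $j$ and using (2) gives $|\Delta P_\theta|\le C\rho$. Taking $j=i$ then gives $|\Delta Q_\theta\,Q_\theta(x^i)|\le C\rho$. By the minimality in step 1,
$$\sum_\theta(\Delta Q_\theta)^2=\sum_\theta Q_\theta(\tilde x^i)^2-\sum_\theta Q_\theta(x^i)^2-2\sum_\theta\Delta Q_\theta\,Q_\theta(x^i)\le C\rho .$$
By (3), $W(\tilde x^i,x^i)\le C\rho^\kappa$. Summing over all bins, we get $\frac1N\sum_iW(\tilde x^i,x^i)\le\epsilon$ with $\epsilon=C\rho^\kappa$.

*Rounding and selection.* Sorting is an optimal matching of the proposed points to $\Gamma$, and the true assignment provides a matching of cost at most $\epsilon N$. The candidate $Z'$ of this iteration is therefore within total displacement $2\epsilon N$ of $Z$. In particular, all but $C\sqrt\epsilon\,n$ bins move by at most $\sqrt\epsilon$. Applying (F1) and (F2) with $t=\epsilon^{1/(2\gamma+4)}$ gives $d_0(A(Z'),A)\le Ct$.

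The output fits $\hat A$ at least as well as $Z'$ does, so
$$d_0(A(\hat Z),A)\le2\delta+Ct\le C\,s(Z)\,\delta^\kappa .$$
Part 1 gives $d(Z,\hat Z)\le C\,s(Z)^2\delta^\kappa$. Since $d\le1$, we may replace this bound by its square root. ∎

### 4.2. Convex denoising

With few reads, almost all entries of $\hat A$ vanish, and Algorithm 1 cannot be applied directly. We first convert a cut-norm bound into a $d_0$ bound.

Let $\|H\|_{\rm sdp}$ be the maximum of $\sum_{i\ne j}H_{ij}\langle u_i,v_j\rangle$ over vectors in the Euclidean unit ball. It is computable by semidefinite programming, and Grothendieck's inequality gives $\|H\|_\square\le\|H\|_{\rm sdp}\le2\|H\|_\square$ [Alon and Naor, 2006]. Guédon and Vershynin [2016] used this norm in a similar way for sparse random graphs.

Fix an integer $q\ge(2\bar c+3)/\gamma$ and put $\varphi(u)=(1+u)^{-q}$. We solve
$$\begin{array}{ll}\text{minimize}&\sum_{i\ne j}\varphi(B_{ij})+C_0\|B-\hat A\|_{\rm sdp}\\ \text{such that}&0\le B_{ij}\le\bar c^2N^\gamma,\end{array}\tag{Denoise}$$
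where $C_0$ is the constant in (5) below. This problem is convex, and the ellipsoid method solves it to additive accuracy $1$ in polynomial time.

**Proposition 4.1.** *If $\|\hat A-A(Z)\|_\square\le\delta n^2$ with $\delta\in[1/N,1]$, then any such solution $B$ satisfies $d_0(B,A(Z))\le C\delta^\kappa$.*

**Proof.** Write $A=A(Z)$. We first show that there is a constant $C_0$ such that, for all $H$,
$$\Big|\sum_{i\neq j}\varphi'(A_{ij})H_{ij}\Big|\le C_0\|H\|_\square. \tag{5}$$

Fix the lengths of two tuples, and let $g(x,y)=\varphi'(K(x,y))$, extended by $0$ where $K=\infty$. Put $t=\min D(x,y)$. On bounded sets, $1+K$ is of order $t^{-\gamma}$, and the derivatives of $K$ of order $k$ are $O(t^{-\gamma-k})$. The derivatives of $g$ of order $k$ are therefore $O(t^{(q+1)\gamma-k})$, which is $O(t^2)$ for $k\le2\bar c+1$. Thus $g$ is of class $C^{2\bar c+1}$, in at most $2\bar c$ variables.

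After multiplication by a smooth cutoff, $g$ has an integrable Fourier transform. Each mode $e^{\mathrm i\xi\cdot x}e^{\mathrm i\xi'\cdot y}$ contributes at most $4\|H\|_\square$ to the sum in (5). Summing over the possible lengths proves (5).

Let $\Delta_{ij}=\varphi(B_{ij})-\varphi(A_{ij})-\varphi'(A_{ij})(B_{ij}-A_{ij})$, which is nonnegative. The matrix $A$ is feasible for (Denoise), so (5) gives
$$\sum_{i\ne j}\Delta_{ij}\le1+C_0\big(\|A-\hat A\|_{\rm sdp}-\|B-\hat A\|_{\rm sdp}+\|B-A\|_{\rm sdp}\big)\le1+2C_0\|A-\hat A\|_{\rm sdp}\le C\delta n^2 .$$
If bins $i,j$ are $t$-separated, then $A_{ij}\le\bar c^2t^{-\gamma}$. If moreover $|B_{ij}-A_{ij}|>t$, convexity gives $\Delta_{ij}\ge t^{2+\gamma(q+2)}/C$. Take $t=\delta^{1/(3+\gamma(q+2))}$. There are then at most $Ctn^2$ such pairs, and (F1) accounts for the pairs that are not $t$-separated. ∎

Running Algorithm 1 on $B$ with tolerance $C\delta^\kappa$ proves Theorem 2.2(3).

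## 5. Limits of Recovery

The first example shows that the exponent $\kappa$ must tend to zero as the copy number grows. It also shows that exact recovery can fail under very small noise.

**Proposition 5.1.** *Let $h\geq1$ and $\bar c=2^h$. For every integer $\ell\ge1$ and all sufficiently small $\epsilon=\ell/N$ with $N-2^{h+1}\ell$ divisible by $4$, there are $Z,Z'$ with $s(Z)\le C$,*
$$\max_{i\neq j}|A(Z)_{ij}-A(Z')_{ij}|\le C\epsilon^h\qquad\text{and}\qquad d(Z,Z')\ge\epsilon^2 .$$
*In particular, $\kappa\le2/h$ in Theorem 2.2(1).*

**Proof.** Take four disjoint blocks of distinct bins: $U,V$ of length $\ell$, and $R,R'$ of length $(N-2^{h+1}\ell)/4$. Let $T$ be the Thue–Morse word of length $2^h$ in the blocks $U,V$, and let $\bar T$ be its complement. Consider
$$R\,T\,R'\ R\,\bar T\,R'\qquad\text{and}\qquad R\,\bar T\,R'\ R\,T\,R' .$$
These genomes consist of the same two halves, so contacts within halves contribute equally to both matrices.

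Now pass from one genome to the other by changing one half at a time. For a fixed fragment in the other half, the contact with a bin of $U$ or $V$ changes by a sum
$$\sum_{j<2^h}e_jF(t_0\pm j\epsilon),$$
where the $e_j$ are the Thue–Morse signs and all arguments are at least $1/5$. These signs annihilate polynomials of degree less than $h$, by Prouhet's identity [Allouche and Shallit, 1999]. The sum is therefore $O(\epsilon^h)$.

Each of the $2\ell$ bins of $U$ and $V$ is displaced by at least $\epsilon$. Reversal does not help, since it moves a constant fraction of the bins of $R$ by a constant distance. Finally, $s(Z)\le C$ because the number of segments is bounded. The bound on $\kappa$ follows by letting $N\to\infty$ and then $\epsilon\to0$. ∎

The second example shows that the stretch index cannot be removed for pure power laws.

**Proposition 5.2.** *Let $\beta=0$ and $\bar c=6$. For even $N\to\infty$, there are $Z,Z'\in\mathcal Z_c$ with $d_0(A(Z),A(Z'))\to0$ and $d(Z,Z')\ge1/C$.*

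**Proof.** Let $\alpha=4^{1/\gamma}$ and
$$x(p)=(p,p,\alpha p,\alpha p,-\alpha p,-\alpha p),\qquad x'(p)=(p,-p,\alpha p,\alpha p,\alpha p,\alpha p).$$
View tuples as counting measures. Then $K$ is bilinear, and even measures are orthogonal to odd ones. The measures $x(p)$ and $x'(p)$ have the same even part. Their odd parts are $\delta_p-\delta_{-p}$ and $2(\delta_{\alpha p}-\delta_{-\alpha p})$. Since $4\alpha^{-\gamma}=1$, we have, away from collisions,
$$K(x(p),x(q))=K(x'(p),x'(q)).$$
The two tuples also have the same contact with every symmetric pair $(y,-y)$.

Fix an interval $I\subset(0,\frac12)$ such that $\alpha I\subset(0,\frac12)$ is at positive distance from $I$. Choose points $p\in I$ spaced $5/N$ apart. For each of them, reserve the two grid points following $p$, the four following $\alpha p$, and their mirror images. Share these twelve positions between two bins, so as to approximate $x(\pm p)$ in $Z$ and $x'(\pm p)$ in $Z'$. Give each remaining symmetric pair of positions to a bin of its own, in the same way in $Z$ and $Z'$.

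By (F1) and (F2), $d_0(A(Z),A(Z'))\to0$. On the other hand, $W(x(p),\pm x'(p))$ is bounded below on $I$ for both signs, and these bins hold a constant fraction of the fragments. ∎

## 6. Conclusion

For truncated power laws, aggregated contacts determine every genome of bounded copy number up to reversal and a vanishing mean error, and the genome can be computed in polynomial time. For pure power laws with non-integer exponent, the same holds unless the genome contains stretched repeats.

Several cases remain open. We treat a single chain, and we do not cover pure power laws with integer exponent; in particular, $\gamma=1$ requires some fixed cutoff $\beta>0$. The constants $m$ and $\kappa$ are not explicit, so Algorithm 1 establishes tractability but is not a practical assembler. Finding the optimal exponent, and a fast method with the same guarantee, are natural next steps.

## 7. Supplementary Material

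### 7.1. Rigidity along curves

We first recall a classical fact from differential algebra.

**Lemma 7.1.** *Let $\mathcal K\subset\mathcal M$ be fields. Consider a set of derivations of $\mathcal M$ that preserve $\mathcal K$ and whose common constants lie in $\mathcal K$. Let $T_1,\dots,T_r\in\mathcal M^\times$ have all their logarithmic derivatives in $\mathcal K$. Then any $\mathcal K$-linear relation among the $T_k$ remains true when restricted to one class modulo $\mathcal K^\times$.*

**Proof.** It suffices to show that elements of distinct classes are linearly independent. Otherwise, divide a shortest relation by one of its terms to get $1=\sum_k h_k$, with the $h_k$ linearly independent over $\mathcal K$. Differentiating gives $\sum_k(\partial h_k/h_k)\,h_k=0$, so every $\partial h_k$ vanishes. Then $h_k\in\mathcal K$, a contradiction. ∎

The next lemma would be immediate if we could continue the functions analytically until a distance vanishes. Arbitrary germs allow no such continuation, so we create the singularity algebraically.

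**Lemma 7.2.** *Let $f_k(p),g_k(q)$ be real analytic near $0$, with $u_k=f_k(p)-g_k(q)>0$ and with $f_1,g_1$ non-constant. Suppose that $\sum_k\lambda_kF(u_k)=0$, with real coefficients and $\lambda_1\neq0$. Then $u_k=\alpha u_1$ for some $k\ne1$ and some $\alpha>0$ with $\beta(\alpha-1)=0$.*

**Proof.** Let $\mathcal P$ and $\mathcal Q$ be the fields of meromorphic germs at $0$ in $p$ and in $q$. Multiplication embeds $\mathcal R=\mathcal P\otimes_{\mathbb C}\mathcal Q$ into the field of meromorphic germs in $(p,q)$. Let $\mathcal K$ be the fraction field of $\mathcal R$. Fix an algebraically closed field $\Omega\supset\mathbb C$ of transcendence degree larger than the continuum.

Given $\mathbb C$-embeddings $\sigma:\mathcal P\to\Omega$ and $\tau:\mathcal Q\to\Omega$, consider the Taylor homomorphism
$$\mathcal R\to\Omega[[z]],\qquad h\mapsto\sum_{j\ge0}(\sigma\otimes\tau)(\partial_p^jh)\,\frac{z^j}{j!}.$$
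It carries $\partial_p$ to $d/dz$.

This map is injective. Indeed, its kernel is an ideal stable under $\partial_p$. Take a nonzero element $\sum_l a_l\otimes b_l$ of the kernel with the fewest terms, normalized so that $a_1=1$. Its derivative is shorter, hence zero. All the $a_l$ are then constant, so the element lies in $\mathcal Q$ and is invertible, which is absurd.

We thus get an embedding $\mathcal K\to\Omega((z))$, and we write $\operatorname{ord}$ for the order in $z$. The image of $u_k$ is
$$\sigma f_k-\tau g_k+\sigma(\dot f_k)\,z+\cdots .$$
If $\sigma f_k=\tau g_k$, then $f_k$ is non-constant, since otherwise $u_k=0$. Hence $\operatorname{ord}u_k=1$ in that case, and $\operatorname{ord}u_k=0$ otherwise.

*Case 1: $\gamma\notin\mathbb Z$.* The logarithmic derivatives of $F(u_k)$ lie in $\mathcal K$. By Lemma 7.1, we may keep only the terms with $h_k=F(u_k)/F(u_1)\in\mathcal K$. For these,
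$$\frac{\partial_ph_k}{h_k}=\gamma\Big(\frac{\partial_pu_1}{u_1}-\frac{\partial_pu_k}{u_k}\Big)+\beta(\dot f_1-\dot f_k).$$
Taking residues at $z=0$ gives
$$\operatorname{ord}h_k=\gamma\operatorname{ord}u_1-\gamma\operatorname{ord}u_k. \tag{6}$$
The left side is an integer. So, for all $\sigma$ and $\tau$, we have $\sigma f_1=\tau g_1$ if and only if $\sigma f_k=\tau g_k$.

Fix $\tau$. All the embeddings $\sigma$ that extend $f_1\mapsto\tau g_1$ then agree on $f_k$, which forces $f_k\in\mathbb C(f_1)$. Write $f_k=G_k(f_1)$. Then $\tau g_k=G_k(\tau g_1)$, so $g_k=G_k(g_1)$. The rational function $G_k$ is non-constant because $u_k\neq0$. Exchanging the roles of $1$ and $k$ gives $f_1\in\mathbb C(f_k)$, so $G_k$ is a Möbius map.

Now fix $q$, put $y=g_1(q)$, and use $x=f_1(p)$ as the variable on a small interval. Lemma 7.1 over $\mathbb C(x)$ shows that, for some $k\neq1$, the function
$$h_k=\text{const}\cdot\Big(\frac{G_k(x)-G_k(y)}{x-y}\Big)^{-\gamma}e^{-\beta(G_k(x)-x)}$$
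is rational in $x$. If $G_k$ had a finite pole $x_0$, the difference quotient would be a multiple of $1/(x-x_0)$. Then $h_k'/h_k$ would have residue $\gamma\notin\mathbb Z$ at $x_0$, which is impossible. So $G_k$ is affine, with some slope $\alpha$, and $u_k=\alpha u_1$ with $\alpha>0$. Finally, $h_k'/h_k=-\beta(\alpha-1)$ must vanish, because $h_k$ is rational.

*Case 2: $\gamma\in\mathbb Z$ and $\beta>0$.* Now $F(u_k)=e^{-\beta f_k}e^{\beta g_k}u_k^{-\gamma}$ lies in $\mathcal K$. Choose $\sigma,\tau$ with $\sigma f_1=\tau g_1=\xi$, and with $\sigma\mathcal P$ and $\tau\mathcal Q$ algebraically independent over $\mathbb C(\xi)$. Let $\mathcal L$ be the algebraic closure of $\mathbb C(\xi)$ in $\Omega$. The composites of $\mathcal L$ with $\sigma\mathcal P$ and with $\tau\mathcal Q$ are algebraically independent over the algebraically closed field $\mathcal L$. They are therefore linearly disjoint over $\mathcal L$ [Lang, 2002, VIII §4].

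Let $I=\{k:\sigma f_k=\tau g_k\}$. For $k\in I$, the common value lies in $\mathcal L$. Thus $f_k$ is algebraic over $\mathbb C(f_1)$, and so is $\dot f_k/\dot f_1$. The coefficient of $z^{-\gamma}$ in our relation reads
$$\sum_{k\in I}\lambda_k\,\sigma\big(e^{-\beta f_k}\dot f_k^{-\gamma}\big)\,\tau\big(e^{\beta g_k}\big)=0 .$$
Expand the factors $\tau(e^{\beta g_k})$ in an $\mathcal L$-basis containing $\tau(e^{\beta g_1})$, and take the coefficient of that element. Then extend $\sigma$ to an algebraic closure $\overline{\mathcal P}$ and pull back. We find that $e^{-\beta f_1}$ is a linear combination of the $e^{-\beta f_k}$, $k\in I\setminus\{1\}$, over the algebraic closure $\mathcal L_0$ of $\mathbb C(f_1)$ in $\overline{\mathcal P}$.

The derivation $\dot f_1^{-1}\,d/dp$ extends to $\overline{\mathcal P}$, preserves $\mathcal L_0$, and has constants $\mathbb C$. By Lemma 7.1, $e^{\beta(f_1-f_k)}\in\mathcal L_0$ for some $k\in I\setminus\{1\}$. Put $w=f_1-f_k$, which also lies in $\mathcal L_0$. Since $\mathcal L_0$ has transcendence degree one, $w$ and $e^{\beta w}$ are algebraically dependent, so $w$ is constant. Then $\tau(g_1-g_k)=\sigma(f_1-f_k)=w$, which gives $u_k=u_1$. ∎

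**Proof of Lemma 3.1.** Near the origin, every distance $|x_a-y_b|$ or $|x'_a-y'_b|$ has the form $f(p)-g(q)>0$. Group these functions into classes, where $u$ and $\alpha u$ are equivalent if $\beta(\alpha-1)=0$. Within a class, $F(\alpha u)=\alpha^{-\gamma}F(u)$.

By Lemma 7.2, applied to one representative of each class, the identity $K(x,y)=K(x',y')$ holds separately within each class of functions that depend on both $p$ and $q$. The remaining distances are all primed, and their positive contributions sum to zero, so there are none. If $\beta>0$, a class consists of a single function, which therefore occurs equally often on both sides. This proves the lemma in that case.

Let $\beta=0$. By positivity, each class contains an unprimed distance. By the slope hypothesis, all its unprimed members are equal. Write $|x'_a-y'_b|=\alpha_{ab}u$, where $u$ is the unprimed member of its class. Then $\dot x'_a$ equals $\pm\alpha_{ab}$ times the derivative of a coordinate of $x$. The slope hypothesis shows that $\alpha_{ab}$ does not depend on $b$. By symmetry it does not depend on $a$, so it is a constant $\alpha$.

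In each class, the number of unprimed distances is then $\alpha^{-\gamma}$ times the number of primed ones. The totals are equal, so $\alpha=1$, and the two multisets coincide. ∎

### 7.2. Bounds on the stretch index

Let $\eta\ge1/N$. There are at most $\bar cN$ dots. Fix the first two dots of a triple, and put $\Delta u=u_2-u_1$ and $\Delta v=v_2-v_1$. We may assume $|\Delta u|\neq|\Delta v|$, since otherwise the triple is not stretched.

Suppose first that $Z$ consists of $n_{\rm seg}$ reference intervals. No bin lies in more than $\bar c$ of them, so at most $\bar c\,n_{\rm seg}$ pairs of intervals overlap. All dots thus lie on $2\bar c\,n_{\rm seg}$ lines of slope $\pm1$. Along such a line, the determinant in Definition 2.1 is an affine function of $u_3$, with slope at least $\big||\Delta u|-|\Delta v|\big|$ in absolute value. Each line therefore offers at most $2\eta N+1$ third dots. This gives $\nu(\eta)\le C\,n_{\rm seg}\,\eta$, and so $s(Z)\le C\,n_{\rm seg}$.

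Suppose next that $Z$ is uniform. Since $\big||\Delta u|-|\Delta v|\big|\le\max(|\Delta u|,|\Delta v|)$, the third dot lies in a strip containing at most $C\eta N^2$ points of $\Gamma^2$. Condition on the bins at the positions used by the first two dots. A point that uses none of these positions is a dot with probability at most $C/N$, and at most $C$ dots use one of them. Hence $\mathbb E\,\nu(\eta)\le C\eta$. As $\nu$ is nondecreasing, summing over dyadic values of $\eta$ gives $\mathbb E\,s(Z)\le C$.

### 7.3. Unknown contact law

Let the law be $\lambda t^{-\gamma}e^{-\beta t}$, with $(\lambda,\gamma,\beta)$ in a known compact box $\mathcal B\subset(0,\infty)^3$. Constants may now also depend on $\mathcal B$ and $\lambda$.

**Proposition 7.3.** *Theorem 2.2(1) remains true if $A(Z')$ is formed with any other parameters $(\lambda',\gamma',\beta')\in\mathcal B$. Theorem 2.2(2) and (3) remain true for algorithms that know $\mathcal B$ but not the law.*

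**Proof.** We may assume that $\delta$ is small, so that $N$ is large.

*The exponents are close.* For a large constant $T$, the fraction of entries of $A(Z)$ above $T$ lies between $T^{-1/\gamma}/C$ and $CT^{-1/\gamma}$, uniformly in $Z$ and in the parameters. This is because such entries come from pairs of fragments at distance of order at most $T^{-1/\gamma}$. Comparing the two matrices gives $|\gamma-\gamma'|\le1/2$.

Suppose that $0<|\gamma-\gamma'|\le1/2$. Then the two kernels cannot agree along curves on which all coordinates, primed or not, are non-constant. Indeed, one of the exponents, say $\gamma$, is not an integer. Take an unprimed distance $u_1$, and embeddings for which $\operatorname{ord}u_1=1$. If the ratio of a primed term to the term of $u_1$ were in $\mathcal K$, the computation (6) would give it order $\gamma$ or $\gamma-\gamma'$. Neither is an integer. Lemma 7.1 would then produce a vanishing sum of positive terms.

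The kernels are definable jointly in their parameters in the structure of (T1). The descent in the proof of Proposition 3.2 therefore works with a single $m$ on all of $\mathcal B^2$. It shows that, when $|\gamma-\gamma'|\le1/2$, exact agreement on an $m\times m$ array of tuples that are pairwise separated in both configurations forces $\gamma=\gamma'$.

By (F1), for a small constant $\eta_1$ there are $2m$ bins that are pairwise $\eta_1$-separated in both $Z$ and $Z'$, and whose entries agree within $\delta$. Applying (T3) on the compact set of such configurations and parameters gives $|\gamma-\gamma'|\le C\delta^\kappa$. Replacing $\gamma'$ by $\gamma$ changes the entry of a $t$-separated pair by at most $C\delta^\kappa t^{-C}$. By (F1), we may therefore assume $\gamma'=\gamma$, at the cost of replacing $\delta$ by $C\delta^\kappa$.

*The cutoffs are close.* Dilate the primed positions by $\beta'/\beta$. We are then comparing $K(x,y)$ with $\mu K(x',y')$, where $\mu$ lies in a compact subset of $(0,\infty)$. Lemma 3.1 holds with this extra factor. Indeed, each class contains $\mu$ times as many unprimed distances as primed ones, and summing over the classes gives $\mu=1$.

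The proof of Proposition 3.2 applies with $\mu$ as one more variable and with the primed positions in a fixed bounded interval. The proof of (4) then gives
$$\mathbb E_{i,j}\,W\Big(D(x^i,x^j),\ \tfrac{\beta'}{\beta}D(x'^i,x'^j)\Big)\le C\delta^\kappa .$$
The sum of all distances is the same for $Z$ and $Z'$, and is of order $N^2$. Hence $|\beta'/\beta-1|\le C\delta^\kappa$, and Lemma 3.4 proves part 1.

*Algorithm.* Take a net of $\mathcal B$ with mesh $N^{-C}$. For some point of the net, the kernel is within $1/N$ of the true one on all pairs of non-colliding grid tuples. Run Algorithm 1 with tolerance $2\delta$ for every point of the net, and keep the pair of law and assignment that best fits $\hat A$ in $d_0$. The analysis of §4.1, with $\eta^L$ a larger constant multiple of $\delta$, shows that some pair fits within $C\delta^\kappa$. Part 1 then bounds the error of the selected pair. Finally, $q$, $C_0$ and the upper bound on the entries in (Denoise) can be chosen uniformly over $\mathcal B$, which gives part 3. ∎
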